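\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Closeness Testing Without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal sample complexity of closeness testing, found by Diakonikolas, Gouleakis, Kane, Peebles, and Price and revisited by Canonne and Sun, concerns independent samples. We extend it to dependent ones. If the data come from unknown hidden Markov chains with relaxation time $\tau$, then
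\[
\Theta\left(\tau\cdot\max\left(\frac{\log(1/\delta)}{\eps^2},\ \frac{k^{2/3}\log^{1/3}(1/\delta)}{\eps^{4/3}},\ \frac{k^{1/2}\log^{1/2}(1/\delta)}{\eps^2}\right)\right)
\]
observations are necessary and sufficient. There is no logarithmic loss and no dependence on the hidden state space, and we also settle the case of two different relaxation times. For general processes with $\beta$-mixing coefficients $\beta_j$, and constant error probability, we show that the worst-case cost of dependence is a factor $\Theta\big((\sum_j (j+1)^2\beta_j)^{1/3}\big)$.
\end{abstract}

A \emph{closeness tester} observes two sequences $x_1,x_2,\dots$ and $y_1,y_2,\dots$ of symbols from $[k]=\{1,\dots,k\}$, where every $x_t$ has an unknown law $p$ and every $y_t$ an unknown law $q$. With probability at least $1-\delta$, it must accept if $p=q$ and reject if
\[
\dtv(p,q)=\frac12\sum_{i=1}^k|p_i-q_i|>\eps .
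\]
Throughout, $k\ge2$, $\delta\le 1/3$, and $L=\log(1/\delta)$. Upper bounds hold for all $\eps\in(0,1]$, and lower bounds for $\eps$ below a small absolute constant.

When all observations are independent, the problem goes back to~\cite{BFRSW00}. The number of observations needed was determined in~\cite{CDVV14} for constant $\delta$ and in~\cite{DGKPP21} for all $\delta$. Canonne and Sun~\cite{CS22} then gave a new proof of the upper bound through characteristic functions.

\begin{theorem}[\cite{DGKPP21,CS22}]\label{thm:iid}
With independent observations, closeness testing has sample complexity
\[
\Theta\left(\max\left(\frac{L}{\eps^2},\ \frac{k^{2/3}L^{1/3}}{\eps^{4/3}},\ \frac{k^{1/2}L^{1/2}}{\eps^2}\right)\right).
\]
\end{theorem}

Both proofs need independence for concentration, and also to center their statistic when $p=q$. If one sequence tends to repeat symbols and the other does not, their histograms have different laws even though $p=q$. This matters when comparing two time series, or the outputs of two Markov chain samplers. The usual remedy is to \emph{thin} the data until they are $\delta$-close to independent. For chains with relaxation time $\tau$, this multiplies the bound by $\tau\log(k/(\eps\delta))$, which gives up the optimal dependence on all three parameters.

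Refinements of Theorem~\ref{thm:iid}, for instance to tolerant~\cite{CJKL22} or memory-limited~\cite{CY24} testing, generally keep the samples independent. So does the work of Garg, Pabbaraju, Shiragur, and Valiant~\cite{GPSV23}, who let their distributions vary. The literature on testing Markov chains~\cite{DDG18,WK20,CDL21} concerns the transition matrices of fully observed chains. Closest to our question are the asymptotic two-sample tests for time series of~\cite{CSG14}, and the goodness-of-fit test for the stationary density of a uniformly ergodic chain of~\cite{DDL22}. We know of no earlier tight bound for the problem studied here.

\paragraph{Our contribution.}
We replace independence by a bound on correlations. Let $\rho(A,B)$ denote the \emph{maximal correlation} of two random variables, that is, the supremum of the correlations between square-integrable functions of $A$ and of $B$.

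\begin{definition}
A source $(x_t)_{t\ge1}$ has \emph{relaxation time at most $\tau$} if there is a Markov chain $(S_t)_{t\ge1}$ such that, for all $t$, $x_t$ is a function of $S_t$ and $\rho(S_t,S_{t+\tau})\le 1/2$.
\end{definition}

The chain is unknown and unobserved. It may have any state space, and it need not be reversible or time-homogeneous. The tester is given only the integer $\tau$.

\begin{theorem}\label{thm:main}
Let $(x_t)$ and $(y_t)$ be independent of each other, with relaxation times at most $\tau$ and $\tau'\le\tau$ respectively. The number of time steps necessary and sufficient for closeness testing is
\begin{equation}\label{eq:main}
\Theta\left(\max\left(\frac{\tau L}{\eps^2},\ \frac{\tau^{2/3}\tau'^{1/3}\,k^{2/3}L^{1/3}}{\eps^{4/3}},\ \frac{\tau\,k^{1/2}L^{1/2}}{\eps^2}\right)\right).
\end{equation}
The upper bound with $\tau'=\tau$ also holds when the two sources depend on each other, provided the pair $(x_t,y_t)$ has relaxation time at most $\tau$. The lower bound holds even for stationary, reversible, fully observed chains.
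\end{theorem}

Independent samples form a small subclass of the case $\tau=\tau'=1$, where \eqref{eq:main} is the bound of Theorem~\ref{thm:iid}.

Our second result says how slowly dependence may decay before that bound fails. Let $1=\beta_0\ge\beta_1\ge\dots\ge0$. The process $z_t=(x_t,y_t)$ is \emph{$\beta$-mixing} if, for all $t,j\ge1$, the joint law of $(z_s)_{s\le t}$ and $(z_s)_{s\ge t+j}$ is within total variation $\beta_j$ of the product of their laws. Let $T_\beta(k,\eps)$ be the number of steps needed to test all such processes with $\delta=1/3$.

\begin{theorem}\label{thm:beta}
For every sequence $\beta$ as above, up to absolute constants,
\[
\sup_{k,\eps}\ \frac{T_\beta(k,\eps)}{k^{2/3}/\eps^{4/3}+k^{1/2}/\eps^2}\ \asymp\ \Big(\sum_{j\ge0}(j+1)^2\beta_j\Big)^{1/3},
\]
where both sides may be infinite.
\end{theorem}

For $\beta_j\asymp j^{-a}$, the independent rate therefore survives exactly when $a>3$. By contrast, $a>1$ suffices to \emph{learn} $p$ and $q$ at the independent rate.

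\paragraph{Organization.}
Section~\ref{sec:outline} describes the tester, and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:conc} proves two concentration inequalities, which give the main lemma in Section~\ref{sec:gap} and Theorem~\ref{thm:main} in Section~\ref{sec:conclude}. Theorem~\ref{thm:beta} is proved in Section~\ref{sec:beta}. Section~\ref{sec:thin} shows that thinning, followed by a black-box use of Theorem~\ref{thm:iid}, must lose a logarithmic factor.

\section{Outline and intuition}\label{sec:outline}

We keep one observation per relaxation time. Neighboring observations can then still have constant correlation. From what remains we take three long, well-separated blocks. The first gives weights $W_i$, which are large for frequent symbols. The second gives histograms $X,Y$, and the third gives histograms $X',Y'$. With $\clip(z)=\max(-1,\min(z,1))$, the statistic is
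\begin{equation}\label{eq:Z}
Z=\sum_{i=1}^k f_i\,(X_i'-Y_i'),\qquad f_i=\clip\Big(\frac{X_i-Y_i}{W_i}\Big).
\end{equation}
The weights are a form of the flattening of Diakonikolas and Kane~\cite{DK16}. Learning a function $f$ on one part of the data and evaluating it on another is the classifier approach, which Gerber, Han, and Polyanskiy~\cite{GHP23} showed to be optimal for independent samples. Its advantage here is that $Z$ is \emph{linear} in the last block. For fixed $f$, it has mean zero when $p=q$, whatever the dependence inside that block.

There are three difficulties.
\begin{itemize}
\item The vector $f$ is not independent of the last block, and on a large hidden state space a small maximal correlation need not mean closeness to independence. We write the moment generating function as an inner product of a past vector and a future vector. For blocks of length $n$, both have norm $e^{O(n)}$, so a gap of $O(n)$ steps suffices (Lemma~\ref{lem:decouple}).
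\item We must control nonlinear functions of $X-Y$, while the Markov structure directly controls only linear ones. We do so by averaging over random linear functions (Lemma~\ref{lem:huber}).
\item If symbols arrive in clumps, clipping can give $\E f_i$ the wrong sign. We take the weights large enough that this bias is absorbed by the other error terms (Claim~\ref{claim:pointwise}).
\end{itemize}

\section{Technical preliminaries}\label{sec:prelim}

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. For a vector $g$, we write $g^2$ for its coordinatewise square.

\begin{fact}[see \cite{Bra05,Wit75}]\label{fact:rho}
For a Markov chain and $s<t$,
\[
\rho\big((S_u)_{u\le s},(S_u)_{u\ge t}\big)=\rho(S_s,S_t)\le\prod_{u=s}^{t-1}\rho(S_u,S_{u+1}).
\]
If $(A,B)$ is independent of $(A',B')$, then $\rho((A,A'),(B,B'))=\max(\rho(A,B),\rho(A',B'))$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.5, arXiv version]{DGKPP21}}]\label{fact:lb}
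A closeness tester using $n$ independent samples from $p$ and $N\ge n$ from $q$ must have $n\gtrsim\big(k\sqrt{L/\min(k,N)}+L\big)/\eps^2$.
\end{fact}

We also need a Bernstein bound for Markov chains, of a known type~\cite{Lez98,JSF18}. We include a proof covering the inhomogeneous case, which follows an idea of Le\'on and Perron~\cite{LP04}.

\begin{lemma}\label{lem:bernstein}
Let $S_1,\dots,S_n$ be a Markov chain with $\rho(S_t,S_{t+1})\le1/2$ for all $t$. Let $u_t$ be a function of $S_t$ with $\E u_t=0$ and $|u_t|\le1/4$. Then $\E\exp(\sum_tu_t)\le\exp(4\sum_t\E u_t^2)$.
\end{lemma}

\begin{proof}
Let $P_t\colon L^2(S_{t+1})\to L^2(S_t)$ be the conditional expectation operator. It fixes constants, and maps mean-zero functions to mean-zero functions with norm at most $1/2$. Let $A_t$ act on $L^2(S_t)$ by fixing constants and dividing mean-zero functions by $\sqrt2$. Then $P_t=A_tQ_tA_{t+1}$ with $\|Q_t\|\le1$, so
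\[
\E\prod_te^{u_t}=\ip{1}{e^{u_1}P_1e^{u_2}\cdots P_{n-1}e^{u_n}1}\le\prod_t\|A_te^{u_t}A_t\|.
\]
Each $A_te^{u_t}A_t$ is self-adjoint and positive, so it suffices to bound its quadratic form. Write a unit vector as $\alpha+\psi$, with $\alpha$ constant and $\E\psi=0$, and let $\sigma^2=\E u_t^2$. The form equals
\begin{align*}
\alpha^2\E e^{u_t}+\sqrt2\,\alpha\,\E[(e^{u_t}-1)\psi]+\tfrac12\E[e^{u_t}\psi^2]
&\le\alpha^2(1+\sigma^2)+2|\alpha|\sigma\|\psi\|+\tfrac23\|\psi\|^2\\
&\le 1+4\sigma^2,
\end{align*}
where the last step uses $2|\alpha|\sigma\|\psi\|\le3\alpha^2\sigma^2+\|\psi\|^2/3$.
\end{proof}

\begin{remark}
A stationary reversible chain with absolute spectral gap $\gamma$ has relaxation time at most $\lceil1/\gamma\rceil$. Any finite stationary chain with mixing time $t_{\rm mix}$ has relaxation time at most $4t_{\rm mix}$, by the inequality $\rho\le2\sqrt\phi$ between mixing coefficients~\cite{Bra05}. Theorem~\ref{thm:main} thus also holds with mixing times in place of relaxation times. In that form it allows arbitrary starting states, with $p,q$ the stationary laws: discarding $O(t_{\rm mix}L)$ steps brings each trajectory within $\delta/4$ of a stationary one.
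\end{remark}

\section{Concentration for functions learned from the past}\label{sec:conc}

This section and the next use the following setting, with integers $N\ge n\ge1$.
\begin{quote}
$(\star)$\quad $S_1,\dots,S_{N+8n}$ is a Markov chain with $\rho(S_t,S_{t+1})\le1/2$. For every $t$, $y_t$ is a function of $S_t$ with law $q$. For every $t>N$, $x_t$ is a function of $S_t$ with law $p$.
\end{quote}
Put $D=n(p-q)$ and $\mu=n(p+q)$. Symbols with $\mu_i=0$ never appear, and we omit them from all sums.

Fix $t_0\in\{N,N+4n\}$. Let $X,Y$ be the histograms of $x_t,y_t$ over $t_0+3n<t\le t_0+4n$, and let $\zeta=X-Y-D$. By \emph{the past} we mean $(S_t)_{t\le t_0}$. For a fixed $g\in\mathbb R^k$ with $\|g\|_\infty\le1/16$, Lemma~\ref{lem:bernstein} applied to the centered version of $g_{x_t}-g_{y_t}$ gives
\begin{equation}\label{eq:fixed}
\E\exp\big(\ip g\zeta-8\ip\mu{g^2}\big)\le1 .
\end{equation}
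We first show that $g$ may depend on the past, at the cost of a factor $2$.

\begin{lemma}\label{lem:decouple}
Let $g$ be a function of the past and of coins independent of the chain. If $\|g\|_\infty\le1/16$ and $\E e^{3\|g\|_2^2}\le2^n$, then
\[
\E\exp\big(\ip g\zeta-8\ip\mu{g^2}\big)\le2 .
\]
\end{lemma}

\begin{proof}
Let $h_i=e^{g_i}-1$ and $h_i'=e^{-g_i}-1$, so that $e^{\ip g{X-Y}}=\prod_i(1+h_i)^{X_i}(1+h_i')^{Y_i}$. By the binomial theorem, the exponential in the statement equals $\ip AB$, where, for $a,a'\in\mathbb Z_{\ge0}^k$,
\[
A_{a,a'}=e^{-\ip gD-8\ip\mu{g^2}}\prod_ih_i^{a_i}(h_i')^{a_i'},\qquad
B_{a,a'}=\prod_i\binom{X_i}{a_i}\binom{Y_i}{a_i'} .
\]
Only finitely many coordinates of $B$ can be nonzero, and $\|B\|_2\le\|B\|_1=4^n$. Since $|\ip gD|\le n/8$ and $|h_i|,|h_i'|\le1.1|g_i|$,
\[
\|A\|_2^2\le e^{n/4}\prod_i\frac1{(1-h_i^2)(1-h_i'^2)}\le e^{n/4}e^{3\|g\|_2^2}.
\]
By Fact~\ref{fact:rho}, the maximal correlation between the past (with the coins) and $(X,Y)$ is at most $8^{-n}$. We apply this to each coordinate and sum by Cauchy--Schwarz:
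\[
\E\ip AB-\ip{\E A}{\E B}\le8^{-n}\sqrt{\E\|A\|_2^2\;\E\|B\|_2^2}\le\Big(\frac{e^{1/8}\cdot\sqrt2\cdot4}{8}\Big)^n\le1 .
\]
Finally, $\ip{\E A}{\E B}$ is the value the expectation would have if $g$ were independent of $(X,Y)$. It is at most $1$ by~\eqref{eq:fixed}.
\end{proof}

The next lemma passes from linear to truncated quadratic functions. Averaging over a random $g$ is a standard PAC-Bayesian device (see, e.g.,~\cite{CG17}).

\begin{lemma}\label{lem:huber}
Let $V_i\ge\mu_i$ be positive integers determined by the past, with $\sum_i1/V_i\le2n$. With probability at least $1-2e^{-L}$,
\[
\sum_i\min\Big(\frac{\zeta_i^2}{V_i},|\zeta_i|\Big)\lesssim\sum_i\frac{\mu_i}{V_i}+L .
\]
\end{lemma}

\begin{proof}
Let $16g_i$ be the average of $V_i$ fresh uniform signs. Comparing its even moments with Gaussian ones gives
\[
\E[e^{3g_i^2}\mid V]\le\Big(1-\frac{6}{256V_i}\Big)^{-1/2}\le e^{1/(4V_i)}.
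\]
Hence $\E e^{3\|g\|_2^2}\le e^{n/2}\le2^n$, and Lemma~\ref{lem:decouple} applies. Writing $\E_g$ for expectation over the signs alone, it gives
\[
\E\prod_i\E_g\,e^{g_i\zeta_i-8\mu_ig_i^2}\le2 .
\]
To bound a factor from below, tilt its $V_i$ signs to have mean $s$. The relative entropy of this change is at most $V_is^2$, so Jensen's inequality yields
\[
\log\E_g\,e^{g_i\zeta_i-8\mu_ig_i^2}\ge\frac{s\zeta_i}{16}-\frac{\mu_i}{32}\Big(s^2+\frac1{V_i}\Big)-V_is^2\ge\frac{s\zeta_i}{16}-2V_is^2-\frac{\mu_i}{V_i}.
\]
For $s=\clip(\zeta_i/V_i)/64$, the right side is at least $\min(\zeta_i^2/V_i,|\zeta_i|)/2048-\mu_i/V_i$. The lemma follows by Markov's inequality.
\end{proof}

\section{The gap in the Markovian setting}\label{sec:gap}

We now specify the statistic~\eqref{eq:Z} in the setting $(\star)$. Let $K$ be the histogram of $y_1,\dots,y_N$, and put
\[
R=\min(k,N),\qquad b=2+\sqrt{R/L},\qquad w_i=\frac{K_i}N+\frac1R,\qquad W_i=bn\,w_i .
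\]
Then $R/b^2\le L$, and every $W_i$ is at least $W_*=bn/R$. Let $(X,Y,\zeta)$ and $(X',Y',\zeta')$ be the quantities of Section~\ref{sec:conc} for $t_0=N$ and $t_0=N+4n$ respectively. The signal is
\[
G=\sum_iG_i,\qquad G_i=\min\big(D_i^2/W_i,\,|D_i|\big).
\]

\begin{lemma}\label{lem:main}
There is an absolute constant $C_1\ge1$ such that the following holds whenever $W_*\ge16C_1$. With probability at least $1-9e^{-L}$, we have $Z\ge G/16-C_1L$, and also $Z\le C_1L$ if $p=q$.
\end{lemma}

\begin{proof}
Let $\nu=nq$, so that $|D_i|\le\mu_i\le2\nu_i+|D_i|$. For the analysis, define
\[
V_i=\Big\lceil\max\Big(\mu_i,\frac{W_i^2}{\mu_i}\Big)\Big\rceil,\qquad
H_i=\min\Big(\frac{\zeta_i^2}{V_i},|\zeta_i|\Big),\qquad
U_i=\begin{cases}\nu_i^2/W_i^2&\text{if }\nu_i\le W_i,\\ \nu_i&\text{otherwise,}\end{cases}
\]
and let $H=\sum_iH_i$ and $U=\sum_iU_i$. Let $\gamma_i=D_i/W_i$ if $|D_i|\le W_i/2$ and $\nu_i\le W_i$, and $\gamma_i=0$ otherwise. We use the following deterministic inequalities, which are proved after the lemma.

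\begin{claim}\label{claim:pointwise}
For every $i$,
\begin{align}
D_if_i&\ge G_i/4+\gamma_i\zeta_i-50H_i-2U_i,\label{eq:c1}\\
\mu_if_i^2&\le10G_i+36H_i+3U_i,\qquad\quad\mu_i\gamma_i^2\le3G_i,\label{eq:c2}\\
\mu_i/V_i&\le8U_i+2G_i/W_* .\label{eq:c3}
\end{align}
\end{claim}

\begin{description}
\item[First block.] We show that $U\lesssim L$, except with probability $e^{-L}$. Let $\mathcal B=\{i:w_i<q_i/2\}$. For $i\notin\mathcal B$ we have $\nu_i/W_i=q_i/(bw_i)\le1$, and so
\[
U_i=\frac{q_i^2}{b^2w_i^2}\le\frac{2Rq_i}{b^2}.
\]
These terms sum to at most $2L$.

Put $m_i=Nq_i$ and $\mathcal I=\{i:q_i>2/R\}$. Then $\mathcal B\subseteq\mathcal I$, $|\mathcal I|\le R$, and $m_i>2$ on $\mathcal I$. We always have $U_i\le\nu_i\le m_i$ and $U_i\le\max(1,\nu_i)(\nu_i/W_i)^2$, while $\nu_i/W_i\le Rq_i/b\le m_i/b$. Hence, for $i\in\mathcal I$,
\[
U_i\le\bar U_i:=\min(m_i,\,m_i^3/b^2).
\]
If a fixed set $A$ is contained in $\mathcal B$, then $\sum_{i\in A}K_i\le\frac12\sum_{i\in A}m_i$. Lemma~\ref{lem:bernstein} with $u_t=(q(A)-\mathbf 1_A(y_t))/16$ therefore gives $\Pr[A\subseteq\mathcal B]\le\prod_{i\in A}e^{-m_i/64}$. It follows that
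\begin{align*}
\E\exp\Big(\sum_{i\in\mathcal B}\frac{\bar U_i}{128}\Big)
&=\sum_{A\subseteq\mathcal I}\Pr[A\subseteq\mathcal B]\prod_{i\in A}\big(e^{\bar U_i/128}-1\big)\\
&\le\prod_{i\in\mathcal I}\Big(1+\frac{m_i^3}{b^2}e^{-m_i/128}\Big)\le e^{O(R/b^2)}\le e^{O(L)} .
\end{align*}
Markov's inequality gives the bound on $U$.

\item[Second block.] Since $1/V_i\le\mu_i/W_i^2\le\mu_i$, Lemma~\ref{lem:huber} applies. With~\eqref{eq:c3}, it shows that, except with probability $2e^{-L}$,
\begin{equation}\label{eq:H}
H\lesssim U+G/W_*+L .
\end{equation}
Let $\eta=10^{-3}$. The vector $\gamma$ is determined by the first block, and $|\gamma_i|\le\min(1,|D_i|)$, so $\|\gamma\|_2^2\le2n$. We may thus take $g=-\eta\gamma$ in Lemma~\ref{lem:decouple}. By Markov's inequality and~\eqref{eq:c2}, except with probability $2e^{-L}$,
\begin{equation}\label{eq:lin}
\ip\gamma\zeta\ge-8\eta\ip\mu{\gamma^2}-L/\eta\ge-24\eta G-L/\eta .
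\end{equation}

\item[Third block.] The vector $f$ is determined by the first two blocks. It has at most $2n$ nonzero entries, so $\|f\|_2^2\le2n$. Take $g=\pm\eta f$ in Lemma~\ref{lem:decouple}. Except with probability $4e^{-L}$,
\begin{equation}\label{eq:third}
|\ip f{\zeta'}|\le8\eta\ip\mu{f^2}+L/\eta\le8\eta(10G+36H+3U)+L/\eta .
\end{equation}
\end{description}
All these bounds hold together with probability at least $1-9e^{-L}$. Since $Z=\ip fD+\ip f{\zeta'}$, summing~\eqref{eq:c1} and using \eqref{eq:H}--\eqref{eq:third} gives
\[
Z\ge\Big(\frac14-104\eta\Big)G-O(H+U+L)\ge\frac G8-C_1\Big(L+\frac G{W_*}\Big)\ge\frac G{16}-C_1L
\]
for a large enough absolute constant $C_1$. If $p=q$, then $D=0$ and $G=0$, and \eqref{eq:H} and~\eqref{eq:third} give $Z\le C_1L$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:pointwise}]
We fix $i$ and drop it from the notation. As $W\ge1$,
\[
\frac\mu V\le\min\Big(1,\frac{\mu^2}{W^2}\Big)\le8\min\Big(1,\frac{\nu^2}{W^2}\Big)+2\min\Big(1,\frac{D^2}{W^2}\Big)\le8U+\frac{2G}W,
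\]
which proves~\eqref{eq:c3}. For the other inequalities, note that $V\le2\max(\mu,W^2/\mu)$, because the maximum is at least $W\ge1$.
\begin{description}
\item[Case 1:] $|D|\le W/2$ and $\nu\le W$. Then $\mu\le3W$, so $V\le18W^2/\mu$. With $z=\zeta/W$, this gives $\mu\min(z^2,|z|)\le18H$. Also $f=\clip(\gamma+z)$ with $|\gamma|\le1/2$, so
\[
|f-\gamma-z|\le(|z|-\tfrac12)_+\le\min(z^2,|z|),\qquad f^2\le2\gamma^2+2\min(z^2,|z|).
\]
We have $D\gamma=G$, $Dz=\gamma\zeta$, $|D|\le\mu$, and $\mu\gamma^2\le3G$. Therefore $Df\ge G+\gamma\zeta-18H$ and $\mu f^2\le6G+36H$.

\item[Case 2:] $\nu>\max(W,|D|)$. Then $\gamma=0$ and $G\le|D|\le\nu=U$. Hence $Df\ge-|D|\ge G-2U$ and $\mu f^2\le\mu\le3U$.

\item[Case 3:] neither of the above. Then $\gamma=0$, $|D|>W/2$, and $\nu\le2|D|$. It follows that $\mu\le5|D|$, $V\le10|D|$, and $|D|/2\le G\le|D|$. In particular $\mu f^2\le10G$. If $|\zeta|\le|D|/2$, then $f$ has the sign of $D$ and $|f|\ge1/4$, so $Df\ge G/4$. Otherwise $H\ge|D|/40$, and $Df\ge-|D|\ge G/4-50H$.\qedhere
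\end{description}
\end{proof}

\section{How to conclude: matching upper and lower bounds}\label{sec:conclude}

\paragraph{The tester.}
In the setting $(\star)$, reject if and only if $Z>C_1L$. Suppose that, for a large absolute constant $C$,
\begin{equation}\label{eq:n}
n\ge C\,\frac{k\sqrt{L/R}+L}{\eps^2}.
\end{equation}
Then $W_*\ge n/\sqrt{RL}\ge Ck/R\ge C$, so Lemma~\ref{lem:main} applies. This settles the case $p=q$.

Now let $\dtv(p,q)>\eps$. For $s\in[0,1]$ we have $G_i\ge s|D_i|-s^2W_i$, and $\sum_iW_i\le bn(1+k/R)\le2bnk/R$. Choosing $s=\eps R/(2bk)$ gives
\[
G\ge\frac{n\eps^2R}{2bk}.
\]
Either $R=k$ or $R=N\ge n\ge L$. In both cases,
\[
\frac{bkL}R=\frac{2kL}R+k\sqrt{\frac LR}\le3\Big(k\sqrt{\frac LR}+L\Big).
\]
So \eqref{eq:n} implies $G\ge CL/6>32C_1L$, and the tester rejects on the event of Lemma~\ref{lem:main}. Its error probability is at most $9e^{-L}$. Running it with $\delta/9$ in place of $\delta$ gives error $\delta$, and at most triples $L$.

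\paragraph{The upper bound of Theorem~\ref{thm:main}.}
Given $T$ steps, let $n=\lfloor T/(9\tau)\rfloor$ and $N=\lfloor T/(9\tau')\rfloor$. Keep $N+8n$ observations of $(y_t)$ spaced $\tau'$ apart, and $8n$ observations of $(x_t)$ spaced $\tau$ apart. Pair the two subsampled hidden chains, letting the one for $x$ be constant during the first $N$ steps. By Fact~\ref{fact:rho}, the result satisfies $(\star)$. If instead a single chain emits both sources, subsampling it gives $(\star)$ with $N=n$. Condition~\eqref{eq:n} asks that
\begin{equation}\label{eq:T}
\frac T\tau\gtrsim\frac1{\eps^2}\max\Big(L,\ k\sqrt{\frac{L\tau'}T},\ \sqrt{kL}\Big)
\end{equation}
with a large enough constant. Solving for $T$ gives~\eqref{eq:main}.

\paragraph{The lower bound of Theorem~\ref{thm:main}.}
Let $x_1\sim p$. At each later step, redraw the symbol from $p$ with probability $1/\tau$, and otherwise keep it. This chain is stationary and reversible, and $\rho(x_t,x_{t+\tau})\le(1-1/\tau)^\tau\le1/2$. Define $(y_t)$ in the same way from $q$ and $\tau'$.

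By Markov's inequality, with probability at least $9/10$ the two chains use at most $1+20T/\tau$ and $1+20T/\tau'$ draws. The redraw times do not depend on $p$ or $q$, so we can generate them ourselves, conditioned on this event. A tester for the chains thus gives a tester for that many independent samples, with error at most $10\delta/9\le10/27$. A majority vote over a constant number of runs reduces the error to $\delta$. For small $\eps$, Fact~\ref{fact:lb} first shows that $T/\tau\ge1$, and then yields~\eqref{eq:T}. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
If $q$ is known, we can generate $(y_t)$ ourselves and take $N\ge k$. Identity testing from a source with relaxation time $\tau$ therefore takes $O(\tau(\sqrt{kL}+L)/\eps^2)$ steps, which extends the optimal bound of~\cite{DGPP18}.
\end{remark}

\section{What about slower mixing?}\label{sec:beta}

We now prove Theorem~\ref{thm:beta}. Let $M=\sum_{j\ge0}(j+1)^2\beta_j$. The upper bound rests on a variant of Viennet's covariance inequality~\cite{Vie97}.

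\begin{lemma}\label{lem:viennet}
Let $X$ be the histogram of $n$ consecutive $x_t$'s of a $\beta$-mixing process. There is a vector $v\ge0$, supported on the support of $p$, such that $\Cov(X)\preceq\diag(v)$ and $\sum_{i:p_i>0}v_i^3/(np_i)^2\lesssim Mn$.
\end{lemma}

\begin{proof}
Let $c_{st}(i)\in[0,1]$ be the total variation distance between $p$ and the law of $x_t$ given $x_s=i$. Then $\sum_ip_ic_{st}(i)\le\beta_{|s-t|}$. For any $g\in\mathbb R^k$,
\[
|\Cov(g_{x_s},g_{x_t})|\le\sum_{i,l}\big|\Pr[x_s=i,x_t=l]-p_ip_l\big|\,\frac{g_i^2+g_l^2}2=\sum_ip_ig_i^2\big(c_{st}(i)+c_{ts}(i)\big).
\]
So we may take $v_i=2p_i\sum_{s,t}c_{st}(i)$. Expanding the cube and charging each triple to an index farthest from $s$ gives
\[
\Big(\sum_tc_{st}(i)\Big)^3\le3\sum_t(2|s-t|+1)^2c_{st}(i).
\]
By convexity, $\sum_iv_i^3/(np_i)^2\le8\sum_s\sum_ip_i\big(\sum_tc_{st}(i)\big)^3\lesssim Mn$.
\end{proof}

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:beta}]
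Assume $M<\infty$, and let
\[
n\ge CM^{1/3}\big(k^{2/3}/\eps^{4/3}+k^{1/2}/\eps^2\big).
\]
From $5n$ steps, take three blocks of length $n$ separated by gaps of length $n$. Their joint law is within $2\beta_n$ of the product of their laws. By monotonicity $\beta_n\lesssim M/n^3$, so we may treat them as independent at a cost of $1/100$ in probability.

Let $D,\mu$ be as before. Let $K$ be the sum of the two histograms of the first block, and let $X,Y$ and $X',Y'$ be the histograms of the other two. Set
\[
\lambda=\max(M^{1/3},n/k),\qquad W_i=K_i+\lambda,\qquad Z=\sum_i\frac{(X_i-Y_i)(X_i'-Y_i')}{W_i}.
\]
Let $v$ be twice the sum of the six vectors given by Lemma~\ref{lem:viennet}. The covariance matrices of $K$, $X-Y$, and $X'-Y'$ are all at most $\diag(v)$. Moreover $\sum_iv_i^3/\mu_i^2\lesssim Mn$, and hence $\sum_iv_i^2/\mu_i\lesssim M^{2/3}n$ by H\"older's inequality.

If $K_i\ge\mu_i/2$, then $W_i^2\ge2\mu_i\lambda$. By Chebyshev's inequality, the opposite event has probability at most $4v_i/\mu_i^2$. So $\Gamma^2=\sum_iv_i^2/W_i^2$ satisfies
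\[
\E\Gamma^2\le\sum_i\Big(\frac{v_i^2}{2\mu_i\lambda}+\frac{4v_i^3}{\mu_i^2\lambda^2}\Big)\lesssim\frac{M^{2/3}n}\lambda .
\]
Thus $\Gamma\le\Gamma_0$ with probability $99/100$, for some $\Gamma_0\asymp M^{1/3}\sqrt{n/\lambda}$. Given the first block, $Z$ has mean $G=\sum_iD_i^2/W_i$, and
\[
\Var[Z\mid K]\le2\sum_i\frac{v_iD_i^2}{W_i^2}+\sum_i\frac{v_i^2}{W_i^2}\le2\Gamma G+\Gamma^2 .
\]
If $p=q$, then $G=0$. If $\dtv(p,q)>\eps$, Cauchy--Schwarz gives $G\ge4n^2\eps^2/(2n+k\lambda)\ge n^2\eps^2/(k\lambda)$, and so
\[
\frac{G^2}{\Gamma_0^2}\gtrsim\frac{n^3\eps^4}{k^2\lambda M^{2/3}}\ge C^2 .
\]
For large $C$, Chebyshev's inequality shows that rejecting when $Z>10\Gamma_0$ has error at most $1/3$.
\end{proof}

For the lower bound, we spread the difference between $p$ and $q$ over many time scales. Each scale carries a copy of the classical heavy/light instance~\cite{BFRSW00,CDVV14,DK16}.

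\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:beta}]
Fix $J$, and define $\pi_0,\dots,\pi_J\ge0$ by $2\sum_{l=j}^J\pi_l=\beta_{2^j-1}$. Then $\sum_j\pi_j=1/2$, and
\[
A:=\sum_{j\le J}8^j\pi_j\gtrsim\sum_{j\le J}8^j\beta_{2^j-1}\gtrsim\sum_{t<2^J}(t+1)^2\beta_t .
\]
Since $J$ is arbitrary, it suffices to find $k,\eps$ for which the ratio in the theorem is $\gtrsim A^{1/3}$. Discard the scales with $\pi_j=0$, and put $a_j=8^j\pi_j/A$. Fix $\eps$ so small that $\alpha_j=8\eps a_j/\pi_j\le1$ for all $j$. We let $k\to\infty$, and show that $T=\lfloor cA^{1/3}k^{2/3}/\eps^{4/3}\rfloor$ steps do not suffice for a small absolute constant $c$.

\emph{The process.} Choose disjoint subalphabets of sizes $k_j=\lfloor a_jk/2\rfloor$, with distributions $p^{(j)},q^{(j)}$ on the $j$th. At scale $j$, cut time into periods of length $2^j$. Each period is independently \emph{active} with probability $\pi_j$, in which case it carries one fresh pair from $p^{(j)}\otimes q^{(j)}$. At time $t$, output the pair of the longest active period containing $t$. If there is none, output a dummy symbol twice.

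The marginals $p,q$ do not depend on $t$, and both give scale $j$ the same weight, which is at least $\pi_j/2$. A past and a future at distance $s\ge1$ share at most one period at each scale with $2^j>s$, and none at other scales. Giving the future independent copies of the shared periods changes it with probability at most $2\sum_{2^j>s}\pi_j\le\beta_s$. So the process is $\beta$-mixing.

\emph{The distributions.} Let $n_j=2T\pi_j/2^j$ and $r_j=n_j/k_j$, so that $n_j\to\infty$ and $r_j\to0$. Independently give each symbol of scale $j$ a pair of rates. With probability $r_j$, the pair is $(1,1)$. Otherwise it is $(r_j,r_j)$ under the null, and $(r_j(1\pm\alpha_j),r_j(1\mp\alpha_j))$ with a uniform sign under the alternative. Normalize the rates to obtain $p^{(j)},q^{(j)}$.

With probability $1-o(1)$, both total rates are $(2+o(1))n_j$. Under the null, $p=q$ always. Under the alternative, with probability $1-o(1)$,
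\[
\dtv(p,q)\ge(1-o(1))\sum_j\frac{\pi_j}2\cdot\frac{\alpha_j}2>\eps .
\]

\emph{Indistinguishability.} Suppose we are given independent Poisson counts with these rates. With probability $1-o(1)$, they supply at least $n_j$ samples from each of $p^{(j)},q^{(j)}$, and at most $n_j$ periods of scale $j$ are active up to time $T$. The counts therefore let us simulate the process.

For one symbol, the null probability of counts $(u,u')$ is at least $r_je^{-2}/(u!\,u'!)$. Averaging over the sign removes the odd powers of $\alpha_j$. So the alternative probability equals the null one if $u+u'\le1$, and otherwise differs from it by at most $\alpha_j^2(2r_j)^{u+u'}/(u!\,u'!)$. The $\chi^2$ divergence for one symbol is thus $O(r_j^3\alpha_j^4)$. Up to a constant, the total relative entropy is at most
\[
\sum_j\frac{n_j^3\alpha_j^4}{k_j^2}\lesssim\frac{T^3\eps^4}{k^2}\sum_j\frac{a_j^2}{8^j\pi_j}=\frac{T^3\eps^4}{k^2A}\le c^3 .
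\]
For small $c$, Pinsker's inequality rules out error probability $1/3+o(1)$. As $k^{1/2}/\eps^2=o(k^{2/3}/\eps^{4/3})$, the proof is complete.
\end{proof}

\section{Bonus: why not just thin the data?}\label{sec:thin}

Shuffling the samples does not affect a tester's guarantee on independent data. A black-box use of Theorem~\ref{thm:iid} must therefore work for testers that see only the two histograms. Such testers cannot achieve~\eqref{eq:main}.

\begin{proposition}
Let $k$ exceed an absolute constant. Suppose a tester sees only the histograms of $x_r,x_{2r},\dots,x_{nr}$ and $y_r,y_{2r},\dots,y_{nr}$. If it has error at most $1/3$ on all pairs of mutually independent sources with relaxation time at most $\tau$, then $n\gtrsim2^{-r/\tau}k/\eps^2$.
\end{proposition}

Without thinning ($r=1$), this is the cost of learning $p$ and $q$. For fixed $\tau$ and $\eps$, combining it with $n\gtrsim k^{2/3}$ gives $nr=\Omega(k^{2/3}\log k)$ for every $r$, while Theorem~\ref{thm:main} needs $O(k^{2/3})$ steps.

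\begin{proof}
Let $a=c/\eps^2\ge1$ for a small constant $c$, let $\theta=ka$, and suppose $n\le2^{-r/\tau}\theta$.

For the alternative, obtain $p$ and $q$ by normalizing independent vectors $\xi,\xi'$ of independent $\mathrm{Gamma}(a)$ variables, and take independent samples. We have $\E|\xi_i-\xi_i'|\gtrsim\sqrt a$ and $\Var\xi_i=a$. By Chebyshev's inequality, with probability at least $9/10$,
\[
2\dtv(p,q)\ge\frac{\|\xi-\xi'\|_1-\big|\|\xi\|_1-\|\xi'\|_1\big|}{\|\xi\|_1}\gtrsim\frac1{\sqrt a},
\]
so that $\dtv(p,q)>\eps$ for small $c$. By the P\'olya urn representation~\cite{BM73}, each histogram can be generated by drawing an Ewens$(\theta)$ partition of $n$ and giving its blocks independent uniform labels in $[k]$.

For the null, take two independent copies of the following time-inhomogeneous chain with uniform marginals. For $1\le t<n$, each step between times $tr$ and $(t+1)r$ keeps the current symbol with probability $(t/(\theta+t))^{1/r}$, and otherwise redraws it uniformly. All other steps redraw it. The maximal correlation over $\tau$ steps is at most $(n/\theta)^{\tau/r}\le1/2$.

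The $(t+1)$st retained symbol is fresh with probability $\theta/(\theta+t)$, independently over $t$. By the Feller coupling~\cite{ABT92}, the lengths of the resulting runs form an Ewens$(\theta)$ partition of $n$. The pair of histograms thus has the same law in both experiments. Yet the tester accepts with probability at least $2/3$ in the second, and at most $1/3+1/10$ in the first, a contradiction.
\end{proof}

\end{document}
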